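# A Sharp Golden-Ratio Bound for Age of Information with Multiple Sources and Identical Preemptive Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sensors report on several sources, the freshness of each source depends on how the sensing effort is divided. We study this division in the network of Javani, Zorgui and Wang. There, $m$ weighted sources send Poisson updates through $n$ identical exponential servers with last-come-first-serve preemption, and the total arrival rate at each server is fixed. For two servers that use the same rates, they showed that rates proportional to the square roots of the weights minimize the weighted sum of average ages. That rule needs no knowledge of the service rate. We determine how well such rules can do for general $n$. The worst-case loss of the square-root rule grows as $n^{1/8}$, and we find the exact leading constant. For $n\ge m$, every rule proportional to a function of the weight loses $\Omega(m^{1/11})$ in the worst case, and this order is attained. In contrast, a fixed mixture of the powers $1/2$ and $2/3$ is always within the golden ratio $\varphi$ of the best allocation, including allocations that differ between servers. For $n\ge m$, no rule that ignores the service rate guarantees a factor below $\varphi-O(m^{-1/8})$. The same constant is sharp for every $\ell_s$ norm of the weighted average ages, $1\le s\le\infty$.

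## I. Introduction

Environmental monitors, vehicles and market data services often receive reports on the same quantities from several independent providers. The usual measure of the freshness of these reports is the age of information (AoI) [3], the time since the newest delivered update was generated. Each provider can sense only at a limited rate, so it must divide that rate among sources of unequal importance.

Javani, Zorgui and Wang [1], [2] modeled such a system by $m$ sources and $n$ parallel servers. Updates reach each server at total Poisson rate $\lambda$, and service is exponential with rate $\mu$. A new update preempts the one in service, which is the last-come-first-serve (LCFS) discipline. For two servers with a common split, they proved that the weighted sum of average ages is minimized by the *square-root rule*. It gives Source $i$, of weight $w_i$, a share of $\lambda$ proportional to $\sqrt{w_i}$ [1, Thm. 3]. For general $n$ they gave an algorithm that evaluates the ages, but no allocation.

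The square-root rule uses the weights alone. We ask *how close to optimal a rule can stay, for any number of servers, without knowing the service rate*. The *loss* of an allocation is its cost divided by the least cost of any allocation. This benchmark knows all parameters and may split the rate differently at different servers.

For identical exponential LCFS servers with a fixed total arrival rate per server, we prove the following.

- Let $\varphi=(1+\sqrt5)/2$. For all $m,n,\lambda,\mu$ and all weights, the shares
$$p_i=\frac1{\varphi}\,\frac{w_i^{1/2}}{\sum_l w_l^{1/2}}+\frac1{\varphi^2}\,\frac{w_i^{2/3}}{\sum_l w_l^{2/3}} \tag{1}$$
have loss at most $\varphi$ (Theorem 4).
- For $n\ge m$, every rule that ignores $\mu$ has worst-case loss at least $\varphi-O(m^{-1/8})$, even if it is randomized or dedicates servers to sources (Theorem 5). Both bounds extend to every $\ell_s$ norm of the weighted average ages, with other powers in (1).
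- For $n\ge3$, the square-root rule is never optimal unless all weights are equal (Theorem 1). At fixed $\lambda,\mu$, its worst loss over all $m$ and all weights is asymptotic to an explicit multiple of $n^{1/8}$ (Theorem 2).
- Replacing the square root by another function does not give a bounded loss. For $n\ge m$, the best worst-case loss of such a rule is $\Theta(m^{1/11})$, attained by the power $6/11$ (Theorem 3).

**Related work.** For one preemptive server, the average age of a source is inversely proportional to its share [4], [5], so the square-root rule is optimal. A similar rule appears in other updating problems [6]. The two-server theorem of [1], [2] is the closest earlier result. Parallel servers were also analyzed in [7], [8], [9]. In particular, Chen et al. [8] observed numerically an inverse square-root dependence on the number of devices, and Akar and Ulukus [9] obtained multi-source age distributions for a pooled loss system. Scheduling with dedicated and shared servers was studied in [10]. To our knowledge, none of these works bounds the loss of a rate allocation uniformly in $n$.

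We use the known single-server age distribution [11], and the fact that parallel servers give the minimum of the individual ages [12], [13]. Seeking one allocation for a whole family of costs is the viewpoint of simultaneous optimization, as in Goel and Meyerson [14]. The classical inequalities that we use are credited in the appendix.

Section II gives the model and two bounds on the age. Section III treats the square-root rule and other proportional rules. Section IV proves the golden-ratio bounds, and Section V concludes.

**Notation.** Vectors are in boldface, and $[n]=\{1,\dots,n\}$. We write $W_t=\sum_{i\in[m]}w_i^t$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Note that $\varphi^{-1}+\varphi^{-2}=1$.

## II. System Model and Preliminaries

An *allocation* is a matrix of shares $q_{ij}\ge0$ with $\sum_i q_{ij}=1$ for every $j\in[n]$. Updates of Source $i$ arrive at Server $j$ as a Poisson process of rate $q_{ij}\lambda$. Service times are exponential with rate $\mu$, and all arrival processes and service times are independent. An arrival discards the update in service, whatever its source. The monitor keeps the newest delivered update of each source.

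The *mean share* of Source $i$ is $q_i=\frac1n\sum_j q_{ij}$, so $\sum_iq_i=1$. Its average AoI $\Delta_i$ is the mean of its stationary age. Following [1], we call the network *homogeneous* if $q_{ij}=p_i$ for all $j$. In that case $\Delta_i=D(p_i)$ for a function $D$ that depends on $n,\lambda,\mu$.

For weights $w_i>0$ and $1\le s\le\infty$, the cost of an allocation is
$$J_s=\big\|(w_1\Delta_1,\dots,w_m\Delta_m)\big\|_s .$$
Let $J_s^*$ be its infimum over all allocations. The loss is $J_s/J_s^*$. We drop the subscript for $s=1$, which is the objective of [1]. All our examples compare with homogeneous allocations, so our lower bounds also hold for the homogeneous benchmark of [1].

Define
$$\gamma=\lambda+\mu,\qquad A=\frac{\gamma}{n\lambda\mu},\qquad B=\sqrt{\frac{\pi}{2n\lambda\mu}},\qquad \Gamma=\frac BA=\frac{\sqrt{\pi n\lambda\mu/2}}{\lambda+\mu}. \tag{2}$$
For given $n$ and $\lambda$, our examples use two service rates. A *fast* rate is any $\mu$ large enough that $\Gamma\le1$. The *matched* rate is $\mu=\lambda$, for which $\Gamma=\sqrt{\pi n/8}\ge\sqrt n/2$.

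**Lemma 1** (cf. [11], [12]). *Fix a source $i$. Then $\Delta_i=\int_0^\infty\prod_j F_j(t)\,dt$, where $F=F_j$ and $f=-F'$ satisfy*
$$f'=\kappa F-\gamma f,\qquad F(0)=1,\quad f(0)=0,\qquad \kappa=\kappa_j=q_{ij}\lambda\mu. \tag{3}$$

*Proof.* Let $F_j(t)$ be the probability that no update of Source $i$ both arrives at Server $j$ and is delivered within a given window of length $t$. The servers are independent, so the age exceeds $t$ with probability $\prod_jF_j(t)$.

Let $P(t)$ be the probability that no such delivery has occurred and that a Source $i$ update from the window is in service at its end. Then $f=\mu P$ and
$$P'=q_{ij}\lambda(F-P)-\big((1-q_{ij})\lambda+\mu\big)P=q_{ij}\lambda F-\gamma P.\qquad\square$$

The next two lemmas bound the share that a source needs in order to reach a given age. They hold for every allocation and are proved in the appendix.

**Lemma 2.** *If $T>0$ and $q_i\ge A/T+B^2/T^2$, then $\Delta_i\le T$. In particular,*
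$$\Delta_i\le \frac A{q_i}+\frac B{\sqrt{q_i}}. \tag{4}$$

**Lemma 3.** *We have*
$$\Delta_i\ge\max\Big\{\frac A{q_i},\ \frac B{\sqrt{q_i}}+\frac A{3q_i}\Big\}. \tag{5}$$
*Consequently, $\alpha=A/\Delta_i$ and $\theta=B^2/\Delta_i^2$ satisfy*
$$\alpha\le q_i,\qquad \theta+\tfrac59\alpha\le q_i. \tag{6}$$

By (5) and Hölder's inequality, a set $I$ of sources with total mean share $x$ satisfies
$$\sum_{i\in I}w_i\Delta_i\ge\max\Big\{\frac Ax\Big(\sum_{i\in I}w_i^{1/2}\Big)^2,\ \frac B{\sqrt x}\Big(\sum_{i\in I}w_i^{2/3}\Big)^{3/2}\Big\}. \tag{7}$$
Taking $I=[m]$ gives
$$J^*\ge\max\big\{AW_{1/2}^2,\ BW_{2/3}^{3/2}\big\}. \tag{8}$$

## III. Proportional Rules in Homogeneous Networks

In this section $s=1$. A *proportional rule* uses the shares $p_i=g(w_i)/\sum_l g(w_l)$ at every server, for some function $g:(0,\infty)\to(0,\infty)$. The square-root rule has $g(w)=\sqrt w$.

### A. Three or More Servers

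We first show that exact optimality of the square-root rule ends at two servers.

**Theorem 1.** *If $n\ge3$ and the weights are not all equal, then for every $\lambda,\mu$ some homogeneous allocation costs strictly less than the square-root rule.*

*Proof.* Let $F$ solve (3) with $\kappa=p\lambda\mu$, and put $I_l=\int_0^\infty F^{n-l}f^l\,dt$ for $0\le l\le n$. Then $I_0=D(p)$ and $I_1=1/n$. Integrating the derivative of $F^{n-l}f^l$ gives
$$(n-l)I_{l+1}+l\gamma I_l=l\kappa I_{l-1},\qquad l\in[n],$$
where the first term is absent for $l=n$. With $R_l=I_l/I_{l-1}$ and $R_{n+1}=0$, we obtain
$$R_l=\frac{l\kappa}{l\gamma+(n-l)R_{l+1}},\qquad D(p)=\frac{\gamma+(n-1)R_2}{n\kappa}. \tag{9}$$

We claim that each $R_l$ is concave in $\kappa$. This holds for $R_{n+1}$ and for $R_n=\kappa/\gamma$. For $l<n$,
$$\frac1{R_l}=\frac1{\kappa/\gamma}+\frac1{S_l},\qquad S_l=\frac{l\,[(l+1)\gamma+(n-l-1)R_{l+2}]}{(n-l)(l+1)}.$$
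The map $(x,y)\mapsto(1/x+1/y)^{-1}$ is increasing and concave, so the claim follows by downward induction.

For $n\ge3$ we have $0<R_3\le\kappa/\gamma$. Hence $R_2/\kappa$ is less than $1/\gamma$ and tends to $1/\gamma$ as $\kappa\to0$, so $R_2$ is not affine. Being rational and concave, it is strictly concave. Therefore $\psi(p)=pD(p)$ is strictly concave, and $-p^2D'(p)=\psi(p)-p\psi'(p)$ is strictly increasing.

If the square-root shares were optimal among homogeneous allocations, $w_iD'(p_i)$ would not depend on $i$. Since $w_i$ is proportional to $p_i^2$, all $p_i$, and hence all weights, would be equal. $\square$

**Example 1.** For $n=2$, (9) gives $D(p)=\frac{\gamma}{2\kappa}+\frac1{2\gamma}$, which is [1, Cor. 1]. The second term does not depend on $p$, which explains the square-root rule. For $n=3$,
$$D(p)=\frac{\gamma}{3\kappa}+\frac{4\gamma}{3(\kappa+2\gamma^2)},$$
and the second term does depend on $p$. (The three-server expression in the arXiv version of [2] agrees with this at $p=1$. It stays bounded as $p\to0$, so it cannot hold for all $p$.)

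### B. Loss of the Square-Root Rule

Let $c_0=\big(3^9/(2^{14}5^5)\big)^{1/8}\approx0.374$.

**Theorem 2.** *(a) For given $n,\lambda,\mu$, the supremum of the loss of the square-root rule over all $m$ and all weights is*
$$(c_0+o(1))\,\Gamma^{1/4}=(c_0+o(1))\Big(\frac{\pi n\lambda\mu}{2(\lambda+\mu)^2}\Big)^{1/8}\qquad\text{as }\Gamma\to\infty.$$
*(b) The loss is always at most $1+m^{1/8}$. It is $\Omega(m^{1/8})$ for suitable weights when $n=m$ and $\mu=\lambda$.*

*Proof.* For $U,V>0$ and $0<x<1$, the weighted arithmetic–geometric mean (AM–GM) inequality gives
$$\frac Ux+\frac V{\sqrt{1-x}}\ \ge\ \frac{4}{3^{3/4}}\,\frac{U^{1/4}V^{3/4}}{x^{1/4}(1-x)^{3/8}}\ \ge\ \frac{U^{1/4}V^{3/4}}{c_0}. \tag{10}$$
Equality holds when $x=2/5$ and the second term on the left is three times the first.

**Upper bounds.** Scale and order the weights so that $W_{1/2}=1$ and $p_i=\sqrt{w_i}$ is nonincreasing. Put $Z=W_{2/3}=\sum_ip_i^{4/3}$. By (4) and (8),
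$$J\le A+B\sum_ip_i^{3/2},\qquad J^*\ge\max\{A,\ BZ^{3/2}\}.$$
Since $Z\ge m^{-1/3}$, we have $\sum_ip_i^{3/2}\le Z^{9/8}\le m^{1/8}Z^{3/2}$. This proves the upper bound in (b).

For (a), fix $\eta\in(0,1)$. Let $k\ge0$ be the largest index with $p_1+\dots+p_k\le\eta$. Then $Z\ge\eta\,p_{k+1}^{1/3}$, so
$$B\sum_{i>k}p_i^{3/2}\le Bp_{k+1}^{1/2}\le\eta^{-3/2}J^*.$$
If $k\ge1$, put $Z_k=\sum_{i\le k}p_i^{4/3}$. Consider any allocation of finite cost, and let $x$ be the total mean share of the sources $i>k$. By (7) and (10), its cost is at least
$$\frac{A(1-\eta)^2}{x}+\frac{BZ_k^{3/2}}{\sqrt{1-x}}\ \ge\ \frac{\sqrt{1-\eta}}{c_0\Gamma^{1/4}}\,BZ_k^{9/8}\ \ge\ \frac{\sqrt{1-\eta}}{c_0\Gamma^{1/4}}\,B\sum_{i\le k}p_i^{3/2}.$$
Thus the loss is at most $1+\eta^{-3/2}+c_0\Gamma^{1/4}/\sqrt{1-\eta}$. Let $\Gamma\to\infty$ and then $\eta\to0$.

**Lower bounds.** Put $x=2/5$ and $\sigma^2=x\Gamma/(3\sqrt{1-x})$. Take one source of weight $1$ and $N=m-1$ sources of weight $(\sigma/N)^2$. The rule gives the first source the share $1/(1+\sigma)$, so $J\ge B\sqrt\sigma$ by (5).

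Now give the first source the share $1-x$ and each other source the share $x/N$. By (4),
$$J^*\le\frac{A\sigma^2}{x}+\frac B{\sqrt{1-x}}+\frac A{1-x}+\frac{B\sigma^2}{\sqrt{Nx}}.$$
By the equality case of (10), the first two terms add up to $B\sqrt\sigma/(c_0\Gamma^{1/4})$, which is $\Theta(B)$. The last two are $B\cdot O(1/\Gamma+\Gamma/\sqrt N)$. Taking $N\ge\Gamma^4$ proves (a). For $n=m$ and $\mu=\lambda$ we have $\Gamma^2=\pi m/8$, so the last two terms are $O(B)$. This proves (b). $\square$

### C. Other Proportional Rules

A different function of the weight can lower the exponent in $m$, but not to zero.

**Theorem 3.** *Let $n\ge m\ge2$ and $\lambda>0$. For every function $g$, there are weights and a service rate for which the proportional rule has loss at least $(m-1)^{1/11}/11$. The rule with $g(w)=w^{6/11}$ has loss at most $2m^{1/11}$ for all $n,\lambda,\mu$ and all weights.*

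*Proof.* For $g(w)=w^{6/11}$, (4) gives $J\le AW_{6/11}W_{5/11}+BW_{6/11}^{1/2}W_{8/11}$. Monotonicity of $\ell_p$ norms and Hölder's inequality give
$$W_{6/11}\le W_{1/2}^{12/11},\quad W_{5/11}\le m^{1/11}W_{1/2}^{10/11},\quad W_{8/11}\le W_{2/3}^{12/11},\quad W_{6/11}\le m^{2/11}W_{2/3}^{9/11}.$$
By (8), each of the two terms is at most $m^{1/11}J^*$.

For the lower bound, let $N=m-1$. We use one heavy source and $N$ light sources. We bound $J^*$ by applying (4) to the shares $1/2$ and $1/(2N)$.

**Case I.** $g(1)/g(N^{-6})\ge N^{36/11}$. Writing this ratio as a product of three ratios, we find $w$ with $g(w)/g(wN^{-2})\ge N^{12/11}$. Use the weights $w$ and $wN^{-2}$ and a fast service rate. Each light source has share at most $N^{-12/11}$, so $J\ge wAN^{1/11}$. On the other hand, $J^*\le w(4A+2\sqrt2B)<7wA$.

**Case II.** $g(1)/g(N^{-6})<N^{36/11}$. Using four ratios, we find $w$ with $g(w)/g(wN^{-3/2})\le N^{9/11}$. Use the weights $w$ and $wN^{-3/2}$ and the matched service rate. The heavy source has share at most $N^{-2/11}$, so $J\ge wBN^{1/11}$. On the other hand, $J^*\le w(4\sqrt NA+2\sqrt2B)<11wB$. $\square$

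## IV. General Rules That Ignore the Service Rate

### A. Overview

The powers $1/2$ and $2/3$ are optimal for the costs $\sum_i w_i/p_i$ and $\sum_i w_i/\sqrt{p_i}$, which correspond to the two terms of (4). Theorem 3 shows that one normalized function of the weight cannot serve both. We therefore normalize the two powers separately.

Lemma 2 suggests the proportions. Relaxing a target age by a factor $r$ divides the two terms of the sufficient share by $r$ and $r^2$. Two full budgets fit into one when $1/r+1/r^2=1$, that is, when $r=\varphi$.

For $1\le s\le\infty$, define the *golden rule* as the homogeneous allocation
$$p_i=\frac1\varphi\,\frac{w_i^{s/(s+1)}}{W_{s/(s+1)}}+\frac1{\varphi^2}\,\frac{w_i^{2s/(s+2)}}{W_{2s/(s+2)}}. \tag{11}$$
For $s=1$ this is (1). For $s=\infty$ the powers are $1$ and $2$.

### B. Main Result

**Theorem 4.** *For all $m,n,\lambda,\mu$, all positive weights and all $s\in[1,\infty]$, the golden rule satisfies $J_s\le\varphi J_s^*$.*

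*Proof.* It suffices to treat $s<\infty$. The case $s=\infty$ follows by fixing a competing allocation and letting $s\to\infty$, since $D$ is continuous by (9).

Put
$$x_i=(Aw_i)^{s/(s+1)},\qquad y_i=(Bw_i)^{2s/(s+2)},\qquad z_i=\max\{x_i,y_i\}.$$
Multiplying all weights by a constant changes neither the rule nor its loss. We may therefore assume that
$$\max\Big\{\sum_ix_i,\ \sum_iy_i\Big\}=1. \tag{12}$$
We show that the golden rule has $J_s^s\le\varphi^s\sum_iz_i$, and that every allocation has $J_s^s\ge\sum_iz_i$.

**The golden rule.** Let $T_i=\varphi z_i^{1/s}/w_i$. By (11) and (12),
$$\frac A{T_i}+\frac{B^2}{T_i^2}=\frac{x_i^{1+1/s}}{\varphi z_i^{1/s}}+\frac{y_i^{1+2/s}}{\varphi^2z_i^{2/s}}\le\frac{x_i}\varphi+\frac{y_i}{\varphi^2}\le p_i.$$
Lemma 2 gives $D(p_i)\le T_i$. Hence $J_s^s\le\varphi^s\sum_iz_i$.

**An arbitrary allocation.** We may assume that its cost is finite. Fix a source and drop its index. Put $d=(w\Delta)^s$, and let $\alpha,\theta$ be as in Lemma 3. We claim that
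$$z\le d+s(q-x)\qquad\text{and}\qquad z\le d+\tfrac s2(q-y). \tag{13}$$

We have $x^{s+1}=d\alpha^s$ and $y^{s+2}=d^2\theta^s$. For $t>0$, apply AM–GM to $td,\ \alpha/t,\ \alpha$ with weights proportional to $1,1,s-1$. Apply it also to $d,\theta$ with weights proportional to $2,s$. This gives
$$(s+1)x\le td+(s-1+1/t)\alpha,\qquad (s+2)y\le2d+s\theta. \tag{14}$$
Since $\alpha,\theta\le q$, the choice $t=1$ yields
$$x\le d+s(q-x),\qquad y\le d+\tfrac s2(q-y). \tag{15}$$

Next, combine the two inequalities in (14), first with $t=\frac{s+1}{s+2}$ and then with $t=\frac{2(s+1)}{s+2}$:
$$sx+y\le d+s\Big[\Big(1-\frac{s}{(s+1)^2}\Big)\alpha+\frac1{s+2}\,\theta\Big],$$
$$x+\frac s2y\le d+\frac s2\Big[\Big(1-\frac{s^2}{(s+1)^2}\Big)\alpha+\frac s{s+2}\,\theta\Big].$$
Each bracket has the form $(1-\chi\omega)\alpha+\omega\theta$, where $0<\omega<1$ and $\chi=s(s+2)/(s+1)^2\ge3/4$. By (6), it is at most
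$$(1-\omega)\alpha+\omega\big(\theta+\tfrac14\alpha\big)\le q.$$
Thus $y\le d+s(q-x)$ and $x\le d+\frac s2(q-y)$. Together with (15), this proves (13).

Finally, recall that $\sum_iq_i=1$. If $\sum_ix_i=1$, sum the first inequality of (13) over the sources. Otherwise $\sum_iy_i=1$ by (12), and we sum the second. In both cases $\sum_iz_i\le\sum_id_i=J_s^s$. $\square$

### C. A Matching Lower Bound

We now allow the rule to know $m,n,\lambda$, to treat the servers differently, and to draw its allocation at random before the system starts.

**Theorem 5.** *Let $n\ge m\ge2$, $\lambda>0$ and $s\in[1,\infty]$. There are weights and two service rates such that every random allocation has expected loss at least $\varphi-O(m^{-1/8})$ at one of the two rates.*

*Proof.* Let $N=m-1$ and $\varepsilon=N^{-1/8}$. We may assume $\varepsilon\le1/2$. Take $w_1=1$ and $w_i=N^{-3/4-1/s}$ for $i\ge2$.

Give Source 1 a share $x$ and split the rest equally. By (4) and the triangle inequality,
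$$J_s^*\le\frac Ax+\frac B{\sqrt x}+\frac{AN^{1/4}}{1-x}+\frac{BN^{-1/4}}{\sqrt{1-x}}. \tag{16}$$

For any allocation, (5) gives $\Delta_1\ge B/\sqrt{q_1}$. It also shows that the harmonic mean of $\Delta_2,\dots,\Delta_m$ is at least $AN/(1-q_1)$. Their power mean of order $s$ is no smaller. Put $\tau=\mathbb E[q_1]$. By Jensen's inequality,
$$\mathbb E[J_s]\ge\max\Big\{\frac B{\sqrt\tau},\ \frac{AN^{1/4}}{1-\tau}\Big\}. \tag{17}$$

**Case I.** $\tau\ge\varphi^{-2}$. Then (17) gives $\mathbb E[J_s]\ge\varphi AN^{1/4}$. Choose a fast service rate, so that $B\le A$. With $x=\varepsilon$, (16) gives $J_s^*\le AN^{1/4}(1+O(\varepsilon))$.

**Case II.** $\tau<\varphi^{-2}$. Then (17) gives $\mathbb E[J_s]\ge\varphi B$. Choose the matched service rate, so that $A\le2B/\sqrt N$. With $x=1-\varepsilon$, (16) gives $J_s^*\le B(1+O(\varepsilon))$. $\square$

The proof uses only one network with $\Gamma\le1$ and one with $\Gamma\ge\sqrt N/2$. For fixed $\lambda,\mu$, these are also provided by $n=1$ and by a large $n$. The same lower bound therefore holds for homogeneous rules that know both rates but not the number of servers.

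## V. Conclusion

For identical exponential LCFS servers with a fixed total Poisson rate per server, we determined how far the allocation theorem of [1] can be carried beyond two servers. The square-root rule stops being optimal at three servers, and every proportional rule that ignores the service rate has a polynomial worst-case loss. A mixture of two proportional rules loses at most the golden ratio. No rule that ignores the service rate has a smaller guarantee over all network sizes.

The polynomial losses grow slowly. At $\lambda=\mu$, the leading term in Theorem 2 is about $n^{1/8}/3$, so the square-root rule may well be the better choice in small networks. Our benchmark ranges over static allocations under LCFS, and it does not include feedback scheduling or other queue disciplines. The exact best guarantee for a fixed $n\ge3$ remains open.

## Appendix

Fix a source with mean share $q>0$ and average age $\Delta$. (If $q=0$, then $\Delta=\infty$ and both lemmas are trivial.) Put $c=\sum_j\kappa_j=nq\lambda\mu$. Then $A/q=\gamma/c$ and $B^2/q=\pi/(2c)$. Servers with $\kappa_j=0$ can be ignored.

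By (3), the hazard rate $h=f/F$ of one server satisfies $h'=\kappa-\gamma h+h^2$ and $h(0)=0$. Since $4\kappa\le4\lambda\mu\le\gamma^2$,
$$\kappa-\gamma h\ \le\ h'\ \le\ \kappa\Big(1-\frac{\gamma h}{2\kappa}\Big)^2.$$
Comparison with the two corresponding differential equations gives
$$\frac\kappa\gamma\big(1-e^{-\gamma t}\big)\le h(t)\le\frac{\kappa t}{1+\gamma t/2}.$$
Both bounds are linear in $\kappa$. With $H=-\sum_j\ln F_j$, we obtain
$$\Delta=\int_0^\infty e^{-H(t)}dt,\qquad \frac c\gamma\big(1-e^{-\gamma t}\big)\le H'(t)\le\frac{ct}{1+\gamma t/2}. \tag{18}$$

*Proof* (**Lemma 2**). Let $\xi=c/\gamma^2$. By (18),
$$\Delta\le\bar\Delta:=\int_0^\infty\exp\big(-\xi(\gamma t-1+e^{-\gamma t})\big)\,dt.$$
Define $u(v)=(1-v)^{\xi-1}e^{\xi v}$ on $[0,1)$ and $u(v)=0$ for $v\ge1$. Let $M_l=\int_0^\infty v^lu(v)\,dv$. The substitution $v=1-e^{-\gamma t}$ gives $\gamma\bar\Delta=M_0$. Since $((1-v)u)'=-\xi vu$ on $(0,1)$, integration gives
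$$M_1=1/\xi,\qquad \xi M_2=M_0-M_1. \tag{19}$$

We bound $M_2$ by the crossing method of Karlin and Novikoff [15]. Choose $K,b>0$ so that $\tilde u(v)=Ke^{-bv^2}$ has the same zeroth and first moments on $[0,\infty)$ as $u$. Its second moment is then $\frac\pi2M_1^2/M_0$. On $(0,1)$,
$$\Big(\ln\frac u{\tilde u}\Big)'=v\Big(\frac1v-\frac{\xi-1}{1-v}+2b\Big).$$
The last factor is positive if $\xi\le1$ and decreasing if $\xi>1$. Hence the set where $u>\tilde u$ is an interval, with endpoints $v_1\le v_2$ in $[0,1]$. It follows that
$$\int_0^\infty(v-v_1)(v-v_2)(u-\tilde u)\,dv\le0.$$
The constant and linear terms cancel, so $M_0M_2\le\frac\pi2M_1^2$.

By (19), this reads $\bar\Delta(\bar\Delta-A/q)\le B^2/q$, or equivalently $q\le A/\bar\Delta+B^2/\bar\Delta^2$. The function $T\mapsto A/T+B^2/T^2$ is strictly decreasing, so the hypothesis of the lemma gives $\bar\Delta\le T$. The value $T=A/q+B/\sqrt q$ satisfies that hypothesis, which proves (4). $\square$

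*Proof* (**Lemma 3**). The bound $\Delta\ge A/q$ is an instance of the series-system inequality of Marshall and Proschan [16], and we give a direct proof. Let $G_j=F_j-f_j/\gamma$. By (3), $G_j'=-(\kappa_j/\gamma)F_j$. Thus $G_j$ decreases from $1$ to $0$, and $0\le G_j\le F_j$. Therefore
$$1=-\int_0^\infty\Big(\prod_jG_j\Big)'dt=\sum_j\frac{\kappa_j}\gamma\int_0^\infty F_j\prod_{l\ne j}G_l\,dt\le\frac c\gamma\,\Delta.$$

For the second bound, substitute $t(y)=y+\gamma y^2/6$. This substitution corresponds to a known bound on the Lambert function [17]. By (18),
$$\frac d{dy}H(t(y))\le cy\,\frac{(1+\gamma y/6)(1+\gamma y/3)}{1+\gamma y/2+\gamma^2y^2/12}\le cy.$$
Hence
$$\Delta\ge\int_0^\infty e^{-cy^2/2}\Big(1+\frac{\gamma y}3\Big)dy=\sqrt{\frac\pi{2c}}+\frac\gamma{3c},$$
which completes the proof of (5).

Dividing (5) by $\Delta$ gives $\alpha\le q$ and $\sqrt{\theta/q}\le1-\alpha/(3q)$. Since $(1-x/3)^2\le1-5x/9$ for $0\le x\le1$, (6) follows. $\square$
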